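\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hc}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\Risk}{\mathrm R_{\U}}
\newcommand{\RERM}{\mathrm{RERM}}
\newcommand{\MRE}{\mathcal M_{\mathrm{RE}}}
\newcommand{\MAG}{\mathcal M_{\mathrm{AG}}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator*{\avg}{avg}

\title{Robust Learnability of VC Classes Follows\\ from a Vote and a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
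\maketitle

\begin{abstract}
We give a one-page proof that every class of VC dimension $d$ is adversarially robustly PAC learnable from $O((d+\log(1/\delta))/\eps)$ examples in the realizable setting. It cuts the sample into $100d$ blocks and uses only Sauer's lemma, averaging and a union bound. Short proofs of the agnostic bound and of the failure of proper learning complete the theorem of Montasser, Hanneke and Srebro.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier can be accurate on typical inputs and yet wrong on small perturbations of them \citep{szegedy}. To model this, take an instance space $\X$ and labels $\Y=\{+1,-1\}$, and let an adversary replace a test point $x$ by any point of a nonempty set $\U(x)\subseteq\X$. The \emph{robust loss} of $f:\X\to\Y$, and its \emph{robust risk} under a distribution $\D$, are
\[
\ell(f;x,y)=\max_{z\in\U(x)}\ind[f(z)\ne y],
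\qquad
\Risk(f;\D)=\E_{(x,y)\sim\D}\,\ell(f;x,y).
\]
The learner knows $\U$, receives unperturbed i.i.d.\ examples from $\D$, and must compete in robust risk with a class $\Hc\subseteq\Y^\X$.

\citet*{mhs} proved that this is possible whenever $\Hc$ has finite VC dimension $d$, although the learner may have to output a predictor outside $\Hc$. For $\eps,\delta\in(0,1/2)$, their Theorems 4 and 6 bound the realizable and agnostic sample complexities, respectively, by
\begin{equation}
\label{eq:mhs}
O\!\left(\frac{dd^*}{\eps}\log\frac{dd^*}{\eps}+\frac1\eps\log\frac1\delta\right),
\qquad
O\!\left(\frac{dd^*\log(dd^*)}{\eps^2}\log^2\frac{dd^*}{\eps}+\frac1{\eps^2}\log\frac1\delta\right),
\end{equation}
where $d^*<2^{d+1}$ is the dual VC dimension. The dependence on $d^*$ has since been removed by \citet{montasser} and, independently, by \citet{hs}.

How much machinery does the theorem need? We prove its three parts as follows.
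\begin{itemize}
\item In the realizable setting, $(540d+4\ln(1/\delta))/\eps$ examples suffice (Theorem~\ref{thm:re}). This proof is our main contribution. It quotes only Sauer's lemma. The only tail bound it uses is that an event of probability $\eps$ is missed by $k$ independent trials with probability $(1-\eps)^k$.
\item In the agnostic setting, $O((d+\log(1/\delta))/\eps^2)$ examples suffice (Theorem~\ref{thm:ag}). The proof uses textbook inequalities for independent random variables.
\item A class of VC dimension one on the real line has no proper robust learner (Theorem~\ref{thm:proper}).
\end{itemize}
Both learners are deterministic, and the two bounds imply \eqref{eq:mhs}. The rates are those of \citet{hs}. What is new is the argument.

The original proof inflates the sample by all its perturbations, discretizes the result through the dual class, and builds weak learners from $\eps$-nets. It then boosts them, sparsifies the vote as in \citet{my}, and applies a sample compression bound. \citet{montasser} instead analyzes bagging \citep{breiman}, deriving a leave-one-out bound from a second-moment theorem for consistent learners. The simplest proof we know of, and the closest to ours, is that of \citet{hs}. They take a majority vote of robust empirical risk minimizers trained on all subsets of the sample, and show by counting that it makes at most $60d$ leave-one-out errors.

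A leave-one-out bound controls only the expected risk. Repeating the learner and validating costs $d\log(1/\delta)/\eps$ examples, which does not give \eqref{eq:mhs} when $\delta$ is small. Both recent proofs therefore have a second stage. They rerun the learner on a linear number of prefixes of the sample, invoke the argument of \citet{acsz}, which combines martingale concentration in forward time and in reverse time, and aggregate the prefix predictors.

We remove this stage. The count of Hanneke and Shaeiri does not depend on the size of the perturbation sets, so \emph{a whole block of examples can be treated as one example}. With just $100d$ blocks, the pigeonhole principle gives a vote that is trained on some blocks and has no robust error on a quarter of the sample lying outside them. There are $2^{O(d)}$ ways to choose the blocks, however large the sample is, so a union bound gives the optimal dependence on $d$, $\eps$ and $\delta$ at once. No martingales, prefixes or second vote are needed.

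The vote over subsets and the idea of fixing one perturbation for each leave-one-out error are due to \citet[Section 1.1]{hs}, and display \eqref{eq:count} below condenses their two counting steps. The union bound is in the manner of \citet{lw}, and \citet{bhmz} took such a bound over unions of blocks to analyze stable compression schemes. To our knowledge, it has not been observed that voting supplies what this union bound needs, with no compression scheme or stability. Sources for the agnostic proof are given in Section~\ref{sec:ag}.

\section{Problem Setup}
\label{sec:setup}

We use the model of \citet{mhs}, including the convention that the losses and events under discussion are measurable. The class $\Hc$ is nonempty, and $[n]=\{1,\dots,n\}$.

\begin{definition}[Robust sample complexity]
$\MAG(\eps,\delta;\Hc,\U)$ is the least $m$ for which some map $\mathcal A:(\X\times\Y)^m\to\Y^\X$ satisfies
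\[
\Prob_{S\sim\D^m}\Big(\Risk(\mathcal A(S);\D)>\inf_{h\in\Hc}\Risk(h;\D)+\eps\Big)\le\delta
\]
for every $\D$. We define $\MRE(\eps,\delta;\Hc,\U)$ in the same way, requiring the inequality only for \emph{realizable} $\D$, meaning that $\Risk(h;\D)=0$ for some $h\in\Hc$. A learner is \emph{proper} if all its outputs lie in $\Hc$.
\end{definition}

\begin{definition}[VC dimension]
$\vc(\Hc)$ is the supremum of the sizes of the finite sets \emph{shattered} by $\Hc$, that is, on which $\Hc$ realizes every labeling.
\end{definition}

Sauer's lemma \citep{sauer} says that a class of VC dimension $d$ realizes at most $\sum_{i\le d}\binom bi$ labelings of any $b$ points.

Fix a deterministic map $\RERM$ that sends each finite sequence of examples, including the empty one, to a member of $\Hc$ with the fewest robust errors on it. The minimum exists because the number of errors is an integer.

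\section{Proper Learners Can Fail at VC Dimension One}
\label{sec:proper}

We first show why the learner must be allowed to leave $\Hc$. As in \citet[Theorem 1]{mhs}, each hypothesis errs only on perturbations of its own. Indexing the hypotheses by infinite sequences lets one construction handle all sample sizes.

\begin{theorem}
\label{thm:proper}
Let $\X=\mathbb R$ and $\U(x)=[x-1,x+1]$. There is a class $\Hc$ with $\vc(\Hc)\le1$ such that, for every $m$ and every proper learner $\mathcal A$, some realizable $\D$ has $\Prob_{S\sim\D^m}(\Risk(\mathcal A(S);\D)>1/8)\ge1/7$.
\end{theorem}

\begin{proof}
For integers $j\ge1$ and $s\in\{0,1\}$, put $x_{j,s}=6j+3s$. For a binary sequence $b=(b_1,b_2,\dots)$, put $c(b)=\sum_j b_j3^{-j}\in[0,1/2]$. Let $h_b$ equal $-1$ exactly at the points $x_{j,1-b_j}+c(b)$, $j\ge 1$, and let $\Hc$ consist of all the $h_b$. Since $c$ is injective, no point is labeled $-1$ by two hypotheses. Thus no pair of points receives both $(-1,-1)$ and $(-1,+1)$, and $\vc(\Hc)\le1$.

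Let $k=2m+1$, and let $\D_b$ be uniform on the examples $(x_{j,b_j},+1)$, $j\in[k]$. Then $\Risk(h_a;\D_b)$ is the fraction of $j\in[k]$ with $a_j\ne b_j$. In particular $\D_b$ is realizable. Draw $b_1,\dots,b_k$ uniformly and then $S\sim\D_b^m$. Given $S$, more than half of these bits are unseen and still uniform, so a proper learner has expected robust risk at least $1/4$. The same holds for some fixed $b$. For that $b$, the risk exceeds $1/8$ with probability at least $(1/4-1/8)/(1-1/8)=1/7$.
\end{proof}

\section{Voting Learns Every VC Class Robustly}
\label{sec:upper}

Throughout this section $d=\vc(\Hc)$ is finite and $\U$ is arbitrary. We assume $d\ge1$, since otherwise $\Hc$ has a single member and no examples are needed.

\subsection{The Realizable Case}
\label{sec:re}

\begin{theorem}
\label{thm:re}
For all $\eps,\delta\in(0,1)$,
\[
\MRE(\eps,\delta;\Hc,\U)\le\frac{540\,d+4\ln(1/\delta)}{\eps}.
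\]
\end{theorem}

The proof rests on one combinatorial lemma. Call $f$ \emph{correct on} a set $P\subseteq\X\times\Y$ if $f(z)=y$ for all $(z,y)\in P$. The set may be infinite.

\begin{lemma}
\label{lem:vote}
Let $N=100d$ and $P_1,\dots,P_N\subseteq\X\times\Y$. Suppose that for each $T\subseteq[N]$ we are given $h_T\in\Hc$ that is correct on every $P_j$ with $j\in T$. For $I\subseteq[N]$, let $f_I$ be the pointwise majority vote of $(h_T)_{T\subseteq I}$, with ties going to $+1$. Then there are disjoint $I,J\subseteq[N]$ with $|J|\ge N/4$ such that $f_I$ is correct on every $P_j$ with $j\in J$.
\end{lemma}

\begin{proof}
There are $2^N\cdot N/2$ pairs $(I,j)$ with $I\subseteq[N]$ and $j\in[N]\setminus I$. Call a pair \emph{good} if $f_I$ is correct on $P_j$, and \emph{bad} otherwise. We show that each $A\subseteq[N]$ equals $I\cup\{j\}$ for at most $N/4$ bad pairs. At least $2^N\cdot N/4$ pairs are then good, so some $I$ occurs in at least $N/4$ good pairs, as required.

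Fix $A$. Let $B$ be the set of $j\in A$ for which $(A\setminus\{j\},j)$ is bad, and let $b=|B|$. For each $j\in B$, fix $(z_j,y_j)\in P_j$ with $f_{A\setminus\{j\}}(z_j)\neq y_j$. Draw $T\subseteq A$ uniformly at random, and put
\[
W_T=\{j\in B: h_T(z_j)\ne y_j\}.
\]
Each $j\in B$ lies in $W_T$ with probability at least $1/4$, because half of the sets $T$ omit $j$ and at least half of those vote wrongly at $z_j$. On the other hand, $W_T$ is disjoint from $T$, so $\Prob(W_T=W)\le2^{-|W|}$ for every $W\subseteq B$. Hence $\E\,2^{|W_T|}$ is at most the number of possible values of $W_T$. By Jensen's inequality and Sauer's lemma,
\begin{equation}
\label{eq:count}
2^{b/4}\;\le\;\E\,2^{|W_T|}\;\le\;\sum_{i\le d}\binom bi\;\le\;16^d\Big(1+\frac1{16}\Big)^b\;\le\;2^{4d+0.09\,b}.
\end{equation}
Therefore $b\le25d=N/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:re}]
Let $N=100d$, and let $m$ be the least multiple of $N$ that is at least $\frac4\eps(N\ln3+\ln\frac1\delta)$. Since $400\ln3+100<540$, this is within the stated bound. Cut the sample into consecutive blocks $S_1,\dots,S_N$ of equal size, and write $S_T$ for the concatenation of the blocks indexed by $T$. Let $h_T=\RERM(S_T)$, and define $f_I$ as in Lemma~\ref{lem:vote}.

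Say that a pair $(I,J)$ of disjoint subsets of $[N]$ \emph{passes} if $|J|\ge N/4$ and $f_I$ makes no robust error on $S_J$. The learner outputs $f_I$ for the first passing pair in a fixed order, or $h_\emptyset$ if there is none.

For realizable $\D$, almost surely each $h_T$ makes no robust error on $S_T$. Lemma~\ref{lem:vote}, applied to
\[
P_j=\{(z,y): (x,y)\in S_j,\ z\in\U(x)\},
\]
then shows that some pair passes.

Now fix disjoint $I,J$ with $|J|\ge N/4$. The vote $f_I$ depends only on $S_I$, while $S_J$ consists of at least $m/4$ i.i.d.\ examples independent of $S_I$. So the probability that $\Risk(f_I;\D)>\eps$ and $(I,J)$ passes is at most $(1-\eps)^{m/4}$. There are at most $3^N$ pairs, so the output has robust risk above $\eps$ with probability at most $3^Ne^{-\eps m/4}\le\delta$.
\end{proof}

\subsection{The Agnostic Case}
\label{sec:ag}

\begin{theorem}
\label{thm:ag}
For all $\eps,\delta\in(0,1)$,
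\[
\MAG(\eps,\delta;\Hc,\U)=O\!\left(\frac{d+\log(1/\delta)}{\eps^2}\right).
\]
\end{theorem}

Taking a majority can double the error, so we keep the vote fractional and round it at the end. A \emph{mixture} is a finitely supported distribution $\mu$ on $\Hc$. Its loss and risk are
\[
\ell(\mu;x,y)=\max_{z\in\U(x)}\Prob_{g\sim\mu}\big(g(z)\ne y\big),
\qquad
L(\mu)=\E_{(x,y)\sim\D}\,\ell(\mu;x,y).
\]
The maximum is attained because the probability takes finitely many values. This loss is convex in $\mu$, and for a point mass it is the robust loss. The following two lemmas are proved in Appendix~\ref{app:ag}. In the first, $C$ is a universal constant.

\begin{lemma}
\label{lem:mix}
There is a deterministic rule that turns $2n-1$ i.i.d.\ examples into a mixture $\mu$ such that, for every $\D$ and every fixed $h\in\Hc$, with probability at least $1-\delta$,
\[
L(\mu)\le\Risk(h;\D)+2C\sqrt{d/n}+\sqrt{2\ln(1/\delta)/n}.
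\]
\end{lemma}

\begin{lemma}
\label{lem:round}
There is a deterministic rule that turns a fixed mixture $\mu$ and $n$ i.i.d.\ examples into $f:\X\to\Y$ such that, for every $\D$, with probability at least $1-\delta$,
\[
\Risk(f;\D)\le L(\mu)+2\sqrt{2\ln(2/\delta)/n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ag}]
Fix $h\in\Hc$ whose robust risk is within $\eps/2$ of the infimum. Apply the two lemmas to disjoint parts of a sample of size $3n-1$, each with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$,
\[
\Risk(f;\D)-\Risk(h;\D)\le2C\sqrt{d/n}+3\sqrt{2\ln(4/\delta)/n}.
\]
This is at most $\eps/2$ for some $n=O((d+\log(1/\delta))/\eps^2)$.
\end{proof}

The plan of bounding a fractional leave-one-out loss by a Rademacher average and then learning a threshold is that of \citet{hs}, whose thresholding step comes from \citet{mqz}. We again remove their prefixes and their forward and reverse martingales. Regrouping the pairs $(I,j)$ by $I\cup\{j\}$, as in Lemma~\ref{lem:vote}, turns the leave-one-out bound into a bound on the average hold-out loss over all splits of the sample. By convexity, this average obeys the Chernoff bound of a single split. That device goes back to the treatment of U-statistics by \citet{hoeffding}, and was used for cross-validation by \citet{bkl} and \citet{cornec}.

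\section{Discussion and Open Questions}
\label{sec:discussion}

A compression scheme keeps a few examples and must reconstruct all the others. Lemma~\ref{lem:vote} achieves much less: it may keep three quarters of the blocks, and it need only be correct on one further quarter. This suffices because the union bound pays for the number of possible choices, and not for the number of examples kept. Taking $\U(x)=\{x\}$, Section~\ref{sec:re} is also a complete proof of the optimal upper bound for ordinary PAC learning, due to \citet{hanneke}.

We have not aimed at efficiency. The learner of Theorem~\ref{thm:re} calls $\RERM$ $2^{100d}$ times, whatever $\eps$ and $\delta$ are, and it also evaluates the robust loss of votes. The randomized learner of \citet{montasser} makes $O(d^*+\log(1/\delta))$ calls, and the same paper shows that exponentially many calls in $d$ are needed in the worst case. Our agnostic learner makes exponentially many calls in the sample size. Can the agnostic bound also be obtained from $O(d)$ blocks? Finally, \citet{hs} refine Theorem~\ref{thm:ag} to a bound that improves as the best robust risk in $\Hc$ decreases. That refinement is not part of the original theorem, and we do not reprove it.

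\begin{thebibliography}{99}
\small

\bibitem[Aden-Ali et~al.(2023)]{acsz}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Blum et~al.(1999)]{bkl}
A.~Blum, A.~Kalai, and J.~Langford.
Beating the hold-out: bounds for $k$-fold and progressive cross-validation. In \emph{COLT}, 1999.

\bibitem[Bousquet et~al.(2020)]{bhmz}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Breiman(1996)]{breiman}
L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24(2):123--140, 1996.

\bibitem[Cornec(2010)]{cornec}
M.~Cornec. Estimating subagging by cross-validation. arXiv:1011.5142, 2010.

\bibitem[Devroye and Lugosi(2001)]{dl}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

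\bibitem[Dudley(1978)]{dudley}
R.~M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6(6):899--929, 1978.

\bibitem[Hanneke(2016)]{hanneke}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17(38):1--15, 2016.

\bibitem[Hanneke and Shaeiri(2026)]{hs}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Littlestone and Warmuth(1986)]{lw}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3):1269--1283, 1990.

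\bibitem[Mathiasen et~al.(2026)]{mqz}
M.~Engelund Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[Montasser(2026)]{montasser}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)Montasser, Hanneke, and Srebro]{mhs}
O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019. arXiv:1902.04217.

\bibitem[Moran and Yehudayoff(2016)]{my}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Szegedy et~al.(2014)]{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

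\end{thebibliography}

\appendix

\section{Proofs for the Agnostic Case}
\label{app:ag}

We use three standard facts.
\begin{enumerate}
\item[(a)] If $\mathcal E\subseteq\{0,1\}^n$ is nonempty with VC dimension at most $d$, and $\sigma_1,\dots,\sigma_n$ are independent uniform signs, then $\E\max_{e\in\mathcal E}\sum_i\sigma_ie_i\le C\sqrt{dn}$ for a universal constant $C$ (\citealp{dudley}; see \citealp[Chapters 3--4]{dl}).\footnote{Chaining is needed only for the optimal rate. For $n\ge d$, Sauer's lemma and the maximal inequality for a finite set give the bound $\sqrt{2dn\ln(en/d)}$. Using it replaces $d$ by $d\log(2/\eps)$ in Theorem~\ref{thm:ag}, which still implies \eqref{eq:mhs}.}
\item[(b)] A centered random variable $Z$ with values in an interval of length $2$ satisfies $\E e^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$ \citep{hoeffding}.
\item[(c)] With probability at least $1-2e^{-2nt^2}$, the empirical distribution function of $n$ i.i.d.\ real random variables is everywhere within $t$ of the true one \citep{massart}.
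\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Index the examples $(x_i,y_i)$ by $[2n-1]$, and write $\ell_i(\cdot)=\ell(\cdot\,;x_i,y_i)$. Let $h_T$ be the output of $\RERM$ on the examples indexed by $T$. Below, $I$ ranges over index sets of size $n-1$ and $A$ over those of size $n$. There are equally many of each. Let $\mu_I$ be the law of $h_T$ for a uniformly random $T\subseteq I$. The rule outputs $\mu=\avg_I\mu_I$.

Fix the sample and a set $A$. For each $i\in A$, choose $z_i\in\U(x_i)$ attaining the maximum in $\ell_i(\mu_{A\setminus\{i\}})$, and put $e_i(g)=\ind[g(z_i)\ne y_i]$. The vectors $(e_i(g))_{i\in A}$, $g\in\Hc$, form a class of VC dimension at most $d$. Draw $T\subseteq A$ uniformly, and let $\sigma_i=-1$ for $i\in T$ and $\sigma_i=+1$ otherwise. By the definition of $\RERM$,
\[
\sum_{i\in T}e_i(h_T)\le\sum_{i\in T}\ell_i(h_T)\le\sum_{i\in T}\ell_i(h).
\]
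Since $\ell_i(\mu_{A\setminus\{i\}})=\E_T[e_i(h_T)\mid i\notin T]$, this and (a) give
\begin{align*}
\sum_{i\in A}\ell_i(\mu_{A\setminus\{i\}})
=2\,\E_T\!\!\sum_{i\in A\setminus T}\!\!e_i(h_T)
&=2\,\E_T\sum_{i\in T}e_i(h_T)+2\,\E_T\sum_{i\in A}\sigma_ie_i(h_T)\\
&\le\sum_{i\in A}\ell_i(h)+2C\sqrt{dn}.
\end{align*}
Average over $A$ and substitute $I=A\setminus\{i\}$. For every sample we obtain
\begin{equation}
\label{eq:cv}
\avg_I G_I\le2C\sqrt{d/n},
\qquad\text{where}\quad
G_I=\frac1n\sum_{i\notin I}\big(\ell_i(\mu_I)-\ell_i(h)\big).
\end{equation}

Now let the sample be random, and put $\Delta_I=L(\mu_I)-\Risk(h;\D)-G_I$. Given the examples indexed by $I$, this is an average of $n$ independent centered variables, each with values in an interval of length $2$. By convexity of the exponential and (b),
\[
\E\exp\Big(\lambda\avg_I\Delta_I\Big)\le\avg_I\E\exp(\lambda\Delta_I)\le e^{\lambda^2/(2n)}.
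\]
Markov's inequality with $\lambda=\sqrt{2n\ln(1/\delta)}$ shows that $\avg_I\Delta_I\le\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$. Adding \eqref{eq:cv} and using $L(\mu)\le\avg_IL(\mu_I)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $p(z)=\Prob_{g\sim\mu}(g(z)=+1)$. For $\theta\in[0,1)$, let $f_\theta(z)=+1$ if $p(z)>\theta$ and $f_\theta(z)=-1$ otherwise. There are finitely many distinct $f_\theta$. The rule outputs one with the fewest robust errors on the $n$ examples, breaking ties in favor of small $\theta$. Define
\[
V(x,-1)=\max_{z\in\U(x)}p(z),
\qquad
V(x,+1)=1+\min_{z\in\U(x)}p(z).
\]
For either label, $f_\theta$ makes a robust error on $(x,y)$ exactly when $\theta<V(x,y)\le1+\theta$. The set of such $\theta\in[0,1)$ has length $\ell(\mu;x,y)$. Hence $\int_0^1\Risk(f_\theta;\D)\,d\theta=L(\mu)$, and some $\theta$ has $\Risk(f_\theta;\D)\le L(\mu)$.

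Apply (c) to $V$ with $t=\sqrt{\ln(2/\delta)/(2n)}$. With probability at least $1-\delta$, the empirical frequency of every event $\{\theta<V\le1+\theta\}$ is within $2t$ of its probability. The empirical minimizer then has robust risk at most $L(\mu)+4t$, which is the stated bound.
\end{proof}

\end{document}
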